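\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{thmtools,thm-restate}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cls}{\mathfrak{M}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Dep}{D_{\mathrm{ep}}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{A Sharp Fourth-Root Threshold for OOD Generalization\\ in Meta-Reinforcement Learning}
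\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a meta-trained reinforcement learning agent loses when the testing tasks are perturbations of the training tasks and may all lie outside the training support. Suppose that the agent adapts for $K$ episodes, that the task class can be learned from scratch with regret $\sqrt{RK}$, and that the perturbations of initial states, transitions and rewards change the law of one episode by $\delta^2$ in average KL divergence. We prove that every Bayes-optimal meta-policy is within $\tilde O(\delta\sqrt R+\delta^2\sqrt{RK})$ per episode of the best meta-policy for the testing environment, and that both terms are necessary. For fixed $R$, the worst-case gap therefore vanishes exactly when $\delta=o(K^{-1/4})$, although the shift already becomes detectable at $\delta\asymp K^{-1/2}$. We also determine, up to logarithmic factors, the trade-off between in-distribution and out-of-distribution (OOD) performance over all meta-policies.
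\end{abstract}

\section{Introduction}

Meta-reinforcement learning (meta-RL) trains an adaptation rule on a distribution of Markov decision processes (MDPs). With a sufficiently expressive rule and successful optimization, the outcome is a Bayes-optimal policy whose prior is the training distribution \citep{ortega,zintgraf}. In deployment, the rule meets tasks that resemble the training tasks without being among them, as when an agent trained in simulation is moved to a physical system. The prior then gives no weight to the truth. We ask how large the discrepancy can be before adaptation fails.

Existing OOD guarantees mostly compare the two task distributions directly, in total variation \citep{simchowitz} or in KL divergence \citep{liu25}. Our starting point is the proposal of \citet{liu25} to measure the shift through the initial state distribution, the transition kernel and the reward, and to deduce a bound on suboptimality in the testing environment. This requires an argument beyond those in that paper. The chain-rule computation behind its Lemma~4 controls the divergence between two \emph{trajectory} laws. Its Theorem~3 involves the divergence between two \emph{task} laws, which is infinite for two distinct point masses, however close their kernels are.

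One can instead apply the chain rule to the whole adaptation history. If one episode changes by $\delta^2$ in KL divergence, Pinsker's inequality bounds the suboptimality gap by $\delta\sqrt{2K}$. The history-dependent simulation lemma of \citet{rimon} is a bound of the same type. Such bounds deteriorate as the agent is given more time to adapt. They become vacuous by $\delta\asymp K^{-1/2}$, where the perturbed and unperturbed histories can be told apart.

We show that Bayes-optimal agents keep working far beyond this point, and we locate where they stop. Our contributions are as follows.

\begin{itemize}
\item In Section~\ref{sec:upper}, we bound the OOD gap of every Bayes-optimal meta-policy by $\tilde O(\delta\sqrt R+\delta^2\sqrt{RK})$. The only assumption on the task class is that some algorithm learns it with regret $\sqrt{Rk}$ in $k$ episodes. The training distribution is arbitrary, and no coverage or regularization is needed.
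\item In Section~\ref{sec:example}, we give a three-armed Bernoulli bandit in which a perturbation of size $\tilde O(K^{-1/4})$ makes every Bayes-optimal meta-policy suffer linear regret. A shift in any one of the three MDP components can cause this failure. Section~\ref{sec:erm} applies the upper bound to finitely many training tasks.
\item In Section~\ref{sec:tradeoff}, we allow the agent to give up $\alpha$ in total return on the training environment. For a tabular class with $R=O(N)$, we prove that the best achievable OOD gap is, up to logarithmic factors,
\[
\min\Big\{1,\ \ \delta\sqrt N+\delta^2\sqrt{NK},\ \ \frac N\alpha+\sqrt{\frac NK}\Big\}.
\]
The case $\alpha=0$ shows that the upper bound is tight in all three parameters.
\end{itemize}

\section{Problem Formulation}

We now define the meta-RL problem and the distribution shifts under study.

\subsection{Preliminaries}
We write $D(Q\|P)$ for the KL divergence and $x_+=\max\{x,0\}$. The letters $C$ and $c$ denote positive universal constants that may change between occurrences. The number of adaptation episodes is $K$, and $L:=\log(eK)$. Define
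\[
\psi(x):=x\log^2(e^2/x)\quad(0<x\le1),\qquad \psi(0):=0,\qquad \psi(x):=4\quad(x>1).
\]
This function is nondecreasing and concave.

\subsection{Meta-Reinforcement Learning}
Let $\cls$ be a class of episodic MDPs with a common horizon $H$ and common finite sets of states, actions and rewards. A task $\M\in\cls$ consists of an initial distribution $\rho$, a transition kernel $\mathcal P$ and reward distributions $r$. The return of a trajectory is normalized to lie in $[0,1]$. Let $\Phi$ be the finite set of deterministic, history-dependent policies for one episode. For $\phi\in\Phi$, let $P_\M^\phi$ be the trajectory law and $J_\M(\phi)$ the expected return. Put $V_\M:=\max_\phi J_\M(\phi)$.

A \emph{meta-policy} $\pi$ interacts with one unknown task for $K$ episodes. Before episode $t$ it chooses $\phi_t\in\Phi$, possibly at random, using the history $h_{t-1}$ of earlier policies and trajectories. It then observes a trajectory with return $G_t$. Its regret is defined by
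\[
X_t:=\sum_{s=1}^t\big(V_\M-J_\M(\phi_s)\big),\qquad \Reg_\M(\pi):=\E_\M^\pi[X_K].
\]
An \emph{environment} is a probability distribution on $\cls$. We write $\T$ for the training environment and $\U$ for the testing environment. For any environment $\V$, let
\[
J_\V(\pi):=\E_{\M\sim\V}\E^\pi_\M\Big[\frac1K\sum_{t=1}^KG_t\Big],\qquad
\Reg_\V(\pi):=\E_{\M\sim\V}\Reg_\M(\pi),\qquad \Reg^*_\V:=\min_\pi\Reg_\V(\pi).
\]
Our object of study is the suboptimality gap
\[
\gap_\U(\pi):=\max_{\pi'}J_\U(\pi')-J_\U(\pi)=\frac{\Reg_\U(\pi)-\Reg^*_\U}{K}.
\]
The comparator is thus the best agent that could have been meta-trained on $\U$ itself.

\begin{assumption}\label{ass}
There is $R\ge1$ such that, for each $k\le K$, some $k$-episode meta-policy satisfies $\E_\M[X_k]\le\sqrt{Rk}$ for all $\M\in\cls$. We call it the \emph{baseline}, and we write $B:=\sqrt{RK}$.
\end{assumption}

The assumption holds with $R=O(N)$ for $N$-armed bandits \citep{moss}. It holds with $R=\tilde O(SAH)$ for tabular MDPs with $S$ states and $A$ actions \citep{zhang}.

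We call $\pi$ \emph{$\alpha$-optimal} for $\T$ if $\Reg_\T(\pi)\le\Reg^*_\T+\alpha$, and \emph{Bayes-optimal} if this holds with $\alpha=0$. We call $\pi$ \emph{$\alpha$-rational} if it is $\alpha$-optimal and, when $\M\sim\T$,
\begin{equation}\label{eq:rational}
\E[X_K-X_t\mid h_t]\le B\quad\text{almost surely, for all }0\le t\le K.
\end{equation}
Every Bayes-optimal meta-policy is $0$-rational. Indeed, switching to the baseline after a history that violates \eqref{eq:rational} would lower its regret.

\subsection{Shifts of Initial States, Transitions and Rewards}
The divergence between two tasks over one episode is
\[
\Dep(\M'\|\M):=\max_{\phi\in\Phi}D\big(P^\phi_{\M'}\,\|\,P^\phi_\M\big).
\]
The chain rule, applied as in \citet{liu25}, gives
\[
\Dep(\M'\|\M)\le D(\rho'\|\rho)+H\max_{s,a}\Big(D\big(\mathcal P'(\cdot|s,a)\|\mathcal P(\cdot|s,a)\big)+D\big(r'(s,a)\|r(s,a)\big)\Big).
\]
We say that $\U$ is a \emph{$\delta$-shift} of $\T$ if some coupling of $\M\sim\T$ and $\M'\sim\U$ satisfies
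\[
\E\big[\Dep(\M'\|\M)\big]\le\delta^2 .
\]
The testing task is the first argument of the divergence, and the supports of $\T$ and $\U$ may be disjoint. For Bernoulli bandits with means in $[1/5,4/5]$, moving each mean by at most $\beta$ is an $O(\beta)$-shift.

\section{Out-of-Distribution Generalization of Bayes-Optimal Meta-Policies}
\label{sec:bayes}

This section concerns agents that are optimized for $\T$ with no regard for a possible shift.

\subsection{A Generalization Bound beyond the Detection Threshold}
\label{sec:upper}

Our main result is the following.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
Under Assumption~\ref{ass}, let $\U$ be a $\delta$-shift of $\T$. Every meta-policy $\pi$ that is Bayes-optimal for $\T$ satisfies
\[
\gap_\U(\pi)\le C\,\psi\big(\delta\sqrt{RL}+\delta^2\sqrt{RK}\big).
\]
More generally, every $\pi$ that is $\alpha$-rational for $\T$ satisfies
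\[
\gap_\U(\pi)\le\frac\alpha K+C\,\psi\big(\delta\sqrt{RL+\alpha}+\delta^2\sqrt{RK}\big).
\]
\end{restatable}

For $\delta\le K^{-1/2}$ the first bound is $\tilde O(\delta\sqrt R)$. The complexity of the task class thus replaces the number of episodes in the Pinsker bound $\delta\sqrt{2K}$. For larger $\delta$ the quadratic term takes over. With $R$ fixed, the gap tends to zero whenever $\delta=o(K^{-1/4})$. In this range the KL divergence between complete histories can be almost as large as $\sqrt K$.

The second bound covers posterior sampling. Choose $R$ so that $B$ also bounds its Bayes regret under every prior \citep{osband}. After any history, the algorithm continues as posterior sampling from a new prior. It is therefore $B$-rational.

The proof splits the event of large regret at a time $t$ that can be much smaller than $K$. Either the agent does badly in the first $t$ episodes, or it starts well and deteriorates later. The first event is unlikely under $\T$, since otherwise a cheap monitor would improve on the Bayes-optimal policy. Transferring this event to $\U$ costs only $t\delta^2$. The second event is exponentially unlikely under $\T$, because the posterior retains the evidence that high returns are attainable. It therefore stays unlikely even after a change of measure that costs $K\delta^2$. At the critical scale, $t$ is roughly $B$, which explains the term $B\delta^2$.

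\subsection{Failure at the Fourth-Root Scale}
\label{sec:example}

The exponent $1/4$ appears already in very small problems.

\begin{restatable}{theorem}{thmexample}\label{thm:example}
For all large $K$, there are environments $\T$ and $\U$ on three-armed Bernoulli bandits with means in $[1/5,4/5]$ with the following properties. The environment $\T$ has three tasks, and $\U$ is obtained by moving at most one mean of each task by at most $2K^{-1/4}L^4$. Every meta-policy $\pi$ that is Bayes-optimal for $\T$ has
\[
\gap_\U(\pi)\ge\tfrac18-o(1).
\]
The same gap can be produced, with at most four training MDPs of constant size, by a perturbation of the same size of one transition probability alone, or of the initial state distribution alone.
\end{restatable}

In this example the agent must choose between two good arms that are nearly tied. The cheapest way to do so is to spend about $\sqrt K$ episodes on a bad but informative arm. A bias of order $K^{-1/4}$ is visible in that many samples. It persuades the agent that it faces a task with no good arms, and the agent never tries them.

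None of the three components is therefore harmless. In the initial-state version, the state has no effect on rewards, so the shift changes neither the optimal action nor its value. It does its damage entirely through the agent's inference. The example also does not depend on the direction in which the KL divergence is measured.

\subsection{From Training Distributions to Training Tasks}
\label{sec:erm}

A maximizer of the empirical meta-RL objective is Bayes-optimal for the empirical task distribution. Theorem~\ref{thm:main} treats sampling error as one more shift.

\begin{corollary}\label{cor:erm}
Under Assumption~\ref{ass}, let $\cls=\{\M_\theta:\theta\in[0,1]^d\}$ with $d\ge5$ and $\Dep(\M_{\theta'}\|\M_\theta)\le\lambda\|\theta-\theta'\|_2^2$. View $\T$ and $\U$ as laws of $\theta$. Let $\hat\pi$ maximize, over all meta-policies, the average expected return on $n$ independent tasks from $\T$. Then
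\[
\E[\gap_\U(\hat\pi)]\le C\psi\big(\delta_n\sqrt{RL}+\delta_n^2\sqrt{RK}\big),\qquad
\delta_n^2:=2\lambda\big(W_2^2(\T,\U)+C_d\,n^{-2/d}\big),
\]
where $W_2$ is the Wasserstein distance and $C_d$ depends only on $d$.
\end{corollary}

\section{The Trade-off between In-Distribution and OOD Performance}
\label{sec:tradeoff}

An agent can protect itself by exploring more than its prior warrants. We now determine how much protection a given loss on $\T$ can buy.

\subsection{Generalization Bounds for a Monitored Meta-Policy}

The meta-policy below first estimates $V_\M$ using the baseline. It then runs a Bayes-optimal meta-policy, and returns to the baseline if the realized returns fall too far below the estimate.

\begin{restatable}{theorem}{thmmonitor}\label{thm:monitor}
Under Assumption~\ref{ass}, for every $\T$ and $\alpha>0$ there is a meta-policy $\pi_\alpha$ that is $\alpha$-optimal for $\T$ and satisfies, simultaneously for all $\delta$ and all $\delta$-shifts $\U$ of $\T$,
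\[
\gap_\U(\pi_\alpha)\le\min\bigg\{\frac\alpha K+C\psi\big(\delta\sqrt{RL}+\delta^2\sqrt{RK}\big),\ \ C\Big(\frac{RL}\alpha+\sqrt{\frac{RL}K}\Big)\bigg\}.
\]
\end{restatable}

For $K\gg RL$, a budget $\alpha\gg RL$ therefore prevents the linear regret of Theorem~\ref{thm:example}. Recovering the baseline's rate is far more expensive, as the next result shows.

\subsection{A Matching Lower Bound}

Let $\cls_N$ be the class of two-step MDPs that visit state $1$ and then state $2$, with actions $\{0,\dots,N\}$ in both. The reward distributions are arbitrary on the set $\{\frac12\pm\frac z{2Z}:z=0,\dots,Z\}$, where $Z=N^2+10^4$. The return is the average of the two rewards. Running one minimax bandit algorithm in each state gives Assumption~\ref{ass} with $R=CN$. With the convention $N/0=\infty$, define
\[
\Gamma(\alpha,\delta):=\min\Big\{1,\ \ \delta\sqrt N+\delta^2\sqrt{NK},\ \ \frac N\alpha+\sqrt{\frac NK}\Big\}.
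\]

\begin{restatable}{theorem}{thmlower}\label{thm:lower}
Let $N\ge4$, $K\ge CN$, $\delta\ge C\sqrt N/K$ and $\alpha\ge0$. For environments on $\cls_N$,
\[
c\,\Gamma(\alpha,\delta)\ \le\ \sup_{\T}\ \inf_{\pi\ \alpha\text{-optimal for }\T}\ \sup_{\U\ \delta\text{-shift of }\T}\gap_\U(\pi)\ \le\ CL^{5/2}\,\Gamma(\alpha,\delta).
\]
\end{restatable}

Taking $\alpha=0$ shows that both terms of Theorem~\ref{thm:main} are needed. The lower bound has no logarithmic loss, so the threshold is exact. For fixed $N\ge4$, the worst-case gap of Bayes-optimal meta-policies tends to zero if and only if $\delta=o(K^{-1/4})$. Between $K^{-1/2}$ and $K^{-1/4}$, their regret can exceed the baseline's guarantee by a factor of order $K\delta^2$.

Taking $\alpha=K$ removes the constraint on $\pi$. An agent that knows $\delta$ then has minimax gap $\tilde\Theta(\sqrt N\min\{\delta,K^{-1/2}\})$. Hence for $\delta\le K^{-1/2}$, no form of robust meta-training improves the worst-case rate of ordinary meta-training by more than logarithmic factors.

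Finally, no agent can be rate-optimal at all shift sizes at once. Keeping the gap at $O(\sqrt{N/K})$ when $\delta=K^{-1/4}$ forces $\alpha=\Omega(\sqrt{NK})$ for large $K$. This is the order of the entire benefit that meta-training can offer over the baseline.

\section{Conclusion}

We characterized, up to logarithmic factors, the worst-case OOD gap of meta-RL under perturbations of the MDP components, for Bayes-optimal agents and for every in-distribution budget. A Bayes-optimal agent tolerates a per-episode divergence up to about the reciprocal of the regret of learning from scratch. We do not know whether the logarithmic factors are needed, and our lower bound does not cover $\delta\ll\sqrt N/K$. The rates are worst-case over training environments, and particular priors may be more robust.

\appendix

\section{Related Work}

\paragraph{Generalization in Meta-Reinforcement Learning.}
\citet{tamar} and \citet{rimon} bound the number of training tasks needed without a shift, using policy regularization and density estimation respectively. \citet{ajay} study robust meta-policies over neighborhoods of the task distribution. \citet{liu25} gives OOD bounds in terms of mutual information and the KL divergence between task distributions. The componentwise view of the shift and the choice of the suboptimality gap as the target come from that paper.

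\paragraph{Misspecified Bayesian Agents.}
\citet{simchowitz} bound the sensitivity of Thompson sampling to the total variation distance between priors. \citet{liuli} prove regret of order $\sqrt{K/p}$ for Thompson sampling with two actions and two models, when the true model has prior mass $p$. The tail bound \eqref{eq:weak} below has the same scaling. Neither result is informative when the supports are disjoint. \citet{imagination} allow a wrong likelihood, for agents with sufficiently diffuse Gaussian beliefs. Limiting behavior under a fixed misspecification is studied by \citet{esponda} and \citet{dai}. \citet{frick} show that slow learning can make arbitrarily small misspecification harmful, and \citet{fan} show that asymptotically optimized bandit algorithms are fragile. Our results give a finite-horizon rate that is uniform over priors. The term $\delta\sqrt R$ is analogous to the $\sqrt d$ amplification of errors in misspecified linear bandits \citep{lsw}. We know of no earlier counterpart to the term $\delta^2\sqrt{RK}$.

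\paragraph{Trade-offs between Average and Worst-Case Performance.}
The compromise between Bayes and minimax risk goes back to \citet{hodges}. For bandits, \citet{pareto} proves that regret $\alpha$ against one arm forces regret of order $NK/\alpha$ against another. The term $N/\alpha$ in Theorem~\ref{thm:lower} has this origin, and Lemma~\ref{lem:needle} adapts his argument, which follows \citet{auer}. Our contribution is to determine how close to the training environment this loss can occur. Switching to a safe algorithm after a failed test is a standard device; see, for example, \citet{bubeck}. Suboptimal but revealing actions appear in the examples of \citet{ids}.

\section{Supporting Lemmas}

We use the Azuma--Hoeffding inequality in the following form. If each increment of a martingale $(S_k)$ with $S_0=0$ lies conditionally in an interval of length one, then $\E e^{\lambda S_t}\le e^{\lambda^2t/8}$ and $\PP(\max_{k\le t}S_k\ge x)\le e^{-2x^2/t}$. The next two lemmas are also standard.

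\begin{lemma}[Change of measure]\label{lem:com}
If $D(Q\|P)\le\kappa^2$, then for every event $E$ and every $\lambda>0$,
\[
\text{\rm(a)}\quad\big|\sqrt{Q(E)}-\sqrt{P(E)}\big|\le\kappa,\qquad\qquad
\text{\rm(b)}\quad Q(E)\le\frac{\kappa^2+e^\lambda P(E)}\lambda .
\]
\end{lemma}

\begin{proof}
For (a), use $(\sqrt{Q(E)}-\sqrt{P(E)})^2\le\int(\sqrt{dQ}-\sqrt{dP})^2\le D(Q\|P)$. For (b), the Donsker--Varadhan inequality for the function $\lambda\one_E$ gives $\lambda Q(E)\le\kappa^2+\log(1+e^\lambda P(E))$.
\end{proof}

\begin{lemma}[Discrete form of the lemma of \citet{khas}]\label{lem:khas}
Let $y_1,\dots,y_K\ge0$, with $y_s$ measurable with respect to $\mathcal F_{s-1}$ for a filtration $(\mathcal F_s)$. Suppose that $\E[\sum_{s>k}y_s\mid\mathcal F_k]\le b$ for all $k\ge0$. Then $Y=\sum_sy_s$ satisfies $\PP(Y\ge x)\le2e^{-x/(2b)}$.
\end{lemma}

\begin{proof}
We have $Y^n\le n!\sum_{s_1\le\dots\le s_n}y_{s_1}\cdots y_{s_n}$. Conditionally on $\mathcal F_{s_{n-1}-1}$, the sum over $s_n$ has mean at most $b$. Iterating gives $\E Y^n\le n!\,b^n$, so $\E e^{Y/(2b)}\le2$.
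\end{proof}

\section{Proofs for Section \ref{sec:bayes}}

\subsection{Proof of Theorem \ref{thm:main}}

\thmmain*

Write $\bar R:=RL+\alpha$. We first show that the regret of any meta-policy can be monitored cheaply.

\begin{lemma}[Monitoring]\label{lem:monitor}
Let $\pi$ be any meta-policy. Let $1\le t\le K$ be an integer, $y\ge0$, and $16\sqrt{RLt}\le u\le t$. There is a meta-policy $\pi'$ such that, for all $\M\in\cls$,
\[
\Reg_\M(\pi')\le\E^\pi_\M\Big[X_K-(X_t-y-3u)_++B\one\{X_t\ge y\}\Big]+\frac{200RLt}u .
\]
\end{lemma}

\begin{proof}
We describe a procedure that lasts at least $K$ episodes, and let $\pi'$ be its first $K$ episodes. Truncation can only lower the regret.

\emph{Estimating $V_\M$.} Let $m=\lceil256Rt^2/u^2\rceil$. The conditions on $u$ give $m\le t$ and $m\le257Rt^2/u^2$. The average return $\bar G$ of an $m$-episode run of the baseline satisfies
\[
\E|\bar G-V_\M|\le\sqrt{R/m}+\frac1{2\sqrt m}\le\frac u{8t}.
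\]
So $|\bar G-V_\M|\le u/(2t)$ with probability at least $3/4$. Make an odd number of independent runs, between $8L$ and $10L$, and let $\hat V$ be the median of their averages. By Hoeffding's inequality, $|\hat V-V_\M|\le u/(2t)$ except with probability $e^{-L}\le1/K$. This phase has expected regret at most $10L\sqrt{Rm}\le161RLt/u$.

\emph{Running $\pi$.} Start $\pi$ from the empty history, and count episodes and regret from this point. Let $\hat X_k=\sum_{s\le k}(\hat V-G_s)$. Let $\tau$ be the first $k\le t$ with $\hat X_k\ge y+u$, and put $\tau=\infty$ if there is none. If $\tau\le t$, abandon $\pi$ after episode $\tau$ and run the baseline for $K$ episodes. For the analysis, continue a virtual run of $\pi$ after $\tau$, so that $(X_k)_{k\le K}$ has its law under $\pi$. The expected regret after the first phase is at most $\E W$, where
\[
W:=(X_\tau+B)\one\{\tau\le t\}+X_K\one\{\tau=\infty\}.
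\]

We have $\hat X_k-X_k=k(\hat V-V_\M)+\sum_{s\le k}(J_\M(\phi_s)-G_s)$. Hence the event $E=\{\max_{k\le t}|\hat X_k-X_k|\le u\}$ fails with probability at most $1/K+2e^{-u^2/(2t)}\le2/K$.

Suppose that $E$ holds. If $\tau=\infty$, then $X_t\le y+2u$. If $\tau\le t$, then
\[
y\le X_\tau\le X_{\tau-1}+1\le y+3u .
\]
In that case $X_t\ge y$ and $X_K-X_\tau\ge X_t-X_\tau\ge(X_t-y-3u)_+$. In both cases, $W$ is at most the integrand in the statement.

Off $E$, that integrand is nonnegative. Moreover $W\le K+B\le2K$, because the conditions on $u$ imply $R\le K$. The failure event therefore adds at most $4\le4RLt/u$.
\end{proof}

An $\alpha$-optimal meta-policy cannot gain more than $\alpha$ from being monitored. This constrains its regret at every intermediate time.

\begin{lemma}[Early regret]\label{lem:early}
Let $\pi$ be $\alpha$-optimal for $\T$, and let $\M\sim\T$. For all integers $1\le t\le K$ and $\ell\ge1$, and all $u\ge2B$,
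\[
\PP(X_t\ge4\ell u)\le\Big(\frac Bu\Big)^\ell+\frac{400\bar Rt}{u^2}.
\]
In particular, for all $x>0$,
\begin{equation}\label{eq:weak}
\PP(X_K\ge x)\le C\bar RK/x^2 .
\end{equation}
\end{lemma}

\begin{proof}
If $u>t$, the left side of the first bound is zero. If $u<16\sqrt{RLt}$, its right side exceeds one. Otherwise, average Lemma~\ref{lem:monitor} over $\T$ and use $\Reg_\T(\pi')\ge\Reg_\T(\pi)-\alpha$. Since $\alpha\le\alpha t/u$, for all $y\ge0$ we get
\[
u\,\PP(X_t\ge y+4u)\le\E(X_t-y-3u)_+\le B\,\PP(X_t\ge y)+\frac{200\bar Rt}u .
\]
Iterate over $y=0,4u,8u,\dots$ and use $B/u\le1/2$. For \eqref{eq:weak}, take $t=K$, $\ell=2$ and $u=x/8$ if $x\ge16B$. For smaller $x$ the bound is trivial.
\end{proof}

Next we show that a good start is very unlikely to be followed by large regret.

\begin{lemma}[Late regret]\label{lem:late}
Let $\pi$ satisfy \eqref{eq:rational}, and let $\M\sim\T$. For all $1\le t\le K$ and $\Delta>0$,
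\[
\PP\big(X_t\le t\Delta,\ X_K\ge6K\Delta\big)\le4e^{-2t\Delta^2}+2e^{-K\Delta/(2B)} .
\]
\end{lemma}

\begin{proof}
Define
\[
v_s=\E[V_\M\mid h_s],\qquad \bar G=\frac1t\sum_{s\le t}G_s,\qquad \xi=\frac1t\sum_{s\le t}\big(G_s-J_\M(\phi_s)\big).
\]
Then $\bar G-V_\M=\xi-X_t/t\le\xi$. For $s\ge t$, the variable $\bar G$ is determined by $h_s$, so $\bar G-v_s\le\E[\xi\mid h_s]$.

For $\lambda>0$, the process $\exp(\lambda\E[\xi\mid h_s])$ is a submartingale in $s$. Its mean is at most $\E e^{\lambda\xi}\le e^{\lambda^2/(8t)}$. Doob's inequality with $\lambda=4t\Delta$ gives
\[
\PP\Big(\max_{t\le s\le K}(\bar G-v_s)\ge\Delta\Big)\le e^{-2t\Delta^2}.
\]
Also $\PP(\xi\le-\Delta)\le e^{-2t\Delta^2}$. Outside these two events, $X_t\le t\Delta$ implies
\begin{equation}\label{eq:remember}
V_\M-v_s=\frac{X_t}t-\xi+(\bar G-v_s)\le3\Delta\qquad\text{for all }s\ge t .
\end{equation}

Let $y_s=\E[V_\M-J_\M(\phi_s)\mid h_{s-1}]=v_{s-1}-\E[G_s\mid h_{s-1}]$, which is nonnegative. We decompose
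\[
X_K-X_t=\sum_{s>t}(V_\M-v_{s-1})+\sum_{s>t}y_s+\sum_{s>t}\big(\E[G_s\mid h_{s-1}]-G_s\big)+\sum_{s>t}\big(G_s-J_\M(\phi_s)\big).
\]
By \eqref{eq:rational} and Lemma~\ref{lem:khas}, the second sum reaches $K\Delta$ with probability at most $2e^{-K\Delta/(2B)}$. The third sum is a martingale for the filtration generated by $h_s$. The fourth is a martingale for the filtration generated by $(\M,h_s,\phi_{s+1})$. Each reaches $K\Delta$ with probability at most $e^{-2K\Delta^2}\le e^{-2t\Delta^2}$.

If $X_t\le t\Delta$ and none of the five exceptional events occurs, then \eqref{eq:remember} gives
\[
X_K<t\Delta+3(K-t)\Delta+3K\Delta\le6K\Delta.\qedhere
\]
\end{proof}

We now introduce the shift. Put
\[
\ve:=\delta\sqrt{\bar R}+B\delta^2 .
\]
The theorem is trivial if $\delta=0$ or $\ve>1$, so assume $0<\ve\le1$. Draw $(\M,\M')$ from the coupling that defines the shift. For a given meta-policy, let $\PP$ be the law of $(\M,\M',h_K)$ when it interacts with $\M$, and $\QQ$ the law when it interacts with $\M'$. By the chain rule, their restrictions to $(\M,\M',h_t)$ satisfy
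\begin{equation}\label{eq:kl}
D(\QQ_t\|\PP_t)\le t\delta^2\qquad(t\le K).
\end{equation}
Under both laws, $X_t$ denotes the regret of $\phi_1,\dots,\phi_t$ evaluated in $\M$, and $X'_t$ their regret evaluated in $\M'$. Pinsker's inequality gives $|J_\M(\phi)-J_{\M'}(\phi)|\le\sqrt{\Dep(\M'\|\M)/2}$ for every $\phi$. Hence
\begin{equation}\label{eq:swap}
\E_\QQ\big[(X_K-X_K')^2\big]\le2K^2\delta^2 .
\end{equation}

\begin{lemma}[Regret of the trained agent]\label{lem:forward}
If $\pi$ is $\alpha$-rational for $\T$, then $\Reg_\U(\pi)\le\Reg_\T(\pi)+CK\psi(\ve)$.
\end{lemma}

\begin{proof}
Let $\ell=\lceil\log_2(2/\ve)\rceil$. For $\Delta\in(0,1]$, put $E_\Delta=\{X_K\ge6K\Delta\}$. We claim that
\begin{equation}\label{eq:claim}
\QQ(E_\Delta)\le\PP(E_\Delta)+C\ell\ve/\Delta .
\end{equation}
Choose
\[
t=\Big\lceil\frac\ell\Delta\Big(8B+\frac{\sqrt{\bar R}}\delta\Big)\Big\rceil,\qquad\text{so that}\qquad t\delta^2\le\frac{16\ell\ve}\Delta .
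\]

\emph{Case $t>K$.} By \eqref{eq:weak}, $\PP(E_\Delta)\le C\bar R/(K\Delta^2)$. Lemma~\ref{lem:com}(a) and \eqref{eq:kl} give
\[
\QQ(E_\Delta)-\PP(E_\Delta)\le2\sqrt{K\delta^2\,\PP(E_\Delta)}+K\delta^2\le\frac{C\delta\sqrt{\bar R}}\Delta+t\delta^2 ,
\]
which proves \eqref{eq:claim}.

\emph{Case $t\le K$.} We have $E_\Delta\subseteq F_1\cup F_2$, where $F_1=\{X_t\ge t\Delta\}$ and $F_2=\{X_t\le t\Delta\}\cap E_\Delta$. Lemma~\ref{lem:early} with $u=t\Delta/(4\ell)\ge2B$ gives
\[
\PP(F_1)\le2^{-\ell}+\frac{C\ell^2\bar R}{t\Delta^2}\le\ve+\frac{C\ell\delta\sqrt{\bar R}}\Delta .
\]
The event $F_1$ is determined by $(\M,h_t)$. So Lemma~\ref{lem:com}(a) and \eqref{eq:kl}, used at time $t$, give
\[
\QQ(F_1)\le2\PP(F_1)+2t\delta^2\le C\ell\ve/\Delta .
\]

For $F_2$, put $\lambda=K\Delta/(4B)$. Then $\lambda\ge t\Delta/(4B)\ge2\ell$. Since $B^2\ge K$, we also have $t\Delta^2\ge8B\Delta\ge\lambda$. Lemma~\ref{lem:late} therefore gives $\PP(F_2)\le6e^{-2\lambda}$. By Lemma~\ref{lem:com}(b) and \eqref{eq:kl}, used at time $K$,
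\[
\QQ(F_2)\le\frac{K\delta^2+6e^{-\lambda}}\lambda\le\frac{4B\delta^2}\Delta+3\ve .
\]
This proves \eqref{eq:claim}.

Integrate \eqref{eq:claim} over $\Delta$, using the trivial bound for $\Delta\le\ve$:
\[
\E_\QQ X_K-\E_\PP X_K=6K\int_0^1\big(\QQ(E_\Delta)-\PP(E_\Delta)\big)\,d\Delta\le6K\big(\ve+C\ell\ve\log(1/\ve)\big)\le CK\psi(\ve).
\]
Finally, $\Reg_\T(\pi)=\E_\PP X_K$, and \eqref{eq:swap} gives $\Reg_\U(\pi)=\E_\QQ X'_K\le\E_\QQ X_K+\sqrt2K\delta$.
\end{proof}

It remains to show that the shift cannot make the problem much easier for the comparator.

\begin{lemma}[Regret of the comparator]\label{lem:backward}
$\Reg^*_\T\le\Reg^*_\U+CK\psi(\ve)$.
\end{lemma}

\begin{proof}
Let $\ve_0=\delta\sqrt{RL}\le\ve$. If $K\delta^2\ge1/256$, then $\Reg_\T^*\le B\le16K\ve_0$ and we are done. Otherwise put $u=\sqrt{RL}/\delta$. Then
\[
u\ge16\sqrt{RLK},\qquad RLK/u=K\ve_0,\qquad K\delta^2=K\ve_0/u .
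\]
Let $\pi$ be Bayes-optimal for $\U$, and define $\PP$ and $\QQ$ using $\pi$. If $u\le K$, Lemma~\ref{lem:monitor} with $t=K$ and $y=u$ gives
\begin{equation}\label{eq:back}
\Reg^*_\T\le\E_\PP\min\{X_K,4u\}+B\,\PP(X_K\ge u)+200K\ve_0 .
\end{equation}
If $u>K$, then \eqref{eq:back} holds as well, since its first term equals $\Reg_\T(\pi)$.

Apply \eqref{eq:weak} to $X_K'$ in the environment $\U$, with $\alpha=0$. Together with \eqref{eq:swap} and $2K^2\delta^2\le K$, this gives
\[
\QQ(X_K\ge x)\le\QQ(X_K'\ge x/2)+4K/x^2\le CRLK/x^2 .
\]
Lemma~\ref{lem:com}(a) bounds the difference in both directions. For $0<x\le4u$, it yields
\[
\PP(X_K\ge x)-\QQ(X_K\ge x)\le2\sqrt{K\delta^2\,\QQ(X_K\ge x)}+K\delta^2\le CK\ve_0/x .
\]
At $x=u$ we obtain $\PP(X_K\ge u)\le CK\ve_0/u$. Since $B\le u$, the second term of \eqref{eq:back} is at most $CK\ve_0$. For the first term, integrate over $x\le\min\{4u,K\}$, using the trivial bound for $x\le K\ve_0$:
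\[
\E_\PP\min\{X_K,4u\}\le\E_\QQ X_K+CK\ve_0\log(e/\ve_0).
\]
By \eqref{eq:swap}, $\E_\QQ X_K\le\Reg^*_\U+\sqrt2K\delta$. The lemma follows because $\ve_0\log(e/\ve_0)\le\psi(\ve)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:forward}, $\alpha$-optimality and Lemma~\ref{lem:backward} give
\[
\Reg_\U(\pi)\le\Reg^*_\T+\alpha+CK\psi(\ve)\le\Reg^*_\U+\alpha+CK\psi(\ve).
\]
Divide by $K$. The first statement is the case $\alpha=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:example}}

\thmexample*

\begin{proof}
Put
\[
\gamma=K^{-1/2}L^{-1},\qquad\eta=K^{-1/4}L^2,\qquad\beta=K^{-1/4}L^4,\qquad t_0=\lceil\sqrt K/L^6\rceil .
\]
The means of arms $0,1,2$ in the training tasks are
\[
\M_\pm:\ \big(\tfrac12\pm\eta,\ \tfrac34\pm\gamma,\ \tfrac34\mp\gamma\big),\qquad
\M_0:\ \big(\tfrac12+\beta,\ \tfrac14,\ \tfrac14\big).
\]
Let $\V$ be uniform on $\{\M_+,\M_-\}$, and let $\T$ be the equal mixture of $\M_0$ and $\V$. Obtain $\U$ by changing the mean of arm $0$ in $\M_\pm$ to $\frac12+\beta$. We generate rewards by drawing an i.i.d.\ sequence for each arm in advance.

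\emph{Step 1: under $\V$, an optimal agent uses arm $0$.} Let $\pi_\V$ be Bayes-optimal for $\V$. On either of $\M_\pm$, one can pull arm $0$ for $\lceil L/\eta^2\rceil$ episodes and then commit to the arm that its sample mean indicates. This has regret at most
\[
\lceil L/\eta^2\rceil+Ke^{-2L}\le b:=2\sqrt K/L^3 .
\]
So the posterior expected regrets $y_s=\E[V_\M-J_\M(\phi_s)\mid h_{s-1}]$ of $\pi_\V$ satisfy the hypothesis of Lemma~\ref{lem:khas} with this $b$. It follows that
\begin{equation}\label{eq:ex}
\PP\Big(\sum_sy_s\ge K\gamma/2\Big)\le2e^{-L^2/8}.
\end{equation}

Consider the log-likelihood ratio of $\M_+$ to $\M_-$. A sample of arm $0$ contributes a term of size $O(\eta)$ with mean $O(\eta^2)$. A sample of another arm contributes a term of size $O(\gamma)$ with mean $O(\gamma^2)$. Both $t_0\eta^2$ and $K\gamma^2$ are $O(L^{-2})$. By the maximal Hoeffding inequality, except with probability $Ce^{-cL^2}$, the partial sums over the first $t_0$ samples of arm $0$ and over the first $K$ samples of each other arm all lie in $[-1/3,1/3]$.

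Suppose that this holds and that arm $0$ is pulled fewer than $t_0$ times. Then both tasks keep posterior probability at least $1/(1+e)>1/4$ throughout. Every arm has gap at least $2\gamma$ in one of them, so $y_s\ge\gamma/2$ for all $s$. By \eqref{eq:ex}, we conclude that $\pi_\V$ pulls arm $0$ at least $t_0$ times with probability $1-o(1/K)$.

\emph{Step 2: these pulls can be made first.} Define $\tilde\pi$ as follows. Pull arm $0$ for $t_0$ episodes. If the sample mean exceeds $\frac12+\frac\beta2$, stay with arm $0$. Otherwise simulate $\pi_\V$ from the start, answering its first $t_0$ requests for arm $0$ with the stored samples.

Since $\eta\le\beta/4$ and $t_0\beta^2\ge L^2$, the test separates $\M_0$ from $\M_\pm$ with error probability at most $e^{-L^2/8}$. Under $\V$, Step~1 then shows that $\tilde\pi$ makes the same pulls as $\pi_\V$, up to order, with probability $1-o(1/K)$. Hence
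\[
\Reg_{\M_0}(\tilde\pi)=o(1),\qquad\Reg_\V(\tilde\pi)\le\Reg^*_\V+o(1).
\]

\emph{Step 3: the shift.} If $\pi$ is Bayes-optimal for $\T$, then
\[
\Reg_{\M_0}(\pi)+\Reg^*_\V\le2\Reg_\T(\pi)\le2\Reg_\T(\tilde\pi)\le\Reg^*_\V+o(1).
\]
So in $\M_0$, with probability $1-o(1)$, $\pi$ pulls only arm $0$. This event has the same probability in the two shifted tasks, where arm $0$ has gap $\frac14-o(1)$. Thus $\Reg_\U(\pi)\ge(\frac18-o(1))K$, whereas $\Reg^*_\U=O(\sqrt K)$.

\emph{Transitions.} Replace each Bernoulli reward by a Bernoulli transition to a second-step state in $\{0,1\}$, whose reward is its label. The problem is unchanged, and the shift now affects one transition probability.

\emph{Initial states.} Add an initial state in $\{0,1\}$ that has no effect on rewards. Let it be uniform in $\M_\pm$. Replace $\M_0$ by two equally likely tasks $\M_0^\pm$, with means $(\frac12\pm\eta,\frac14,\frac14)$ and initial law $\mathrm{Ber}(\frac12+\beta)$. Obtain $\U$ by changing only the initial law of $\M_\pm$, to $\mathrm{Ber}(\frac12+\beta)$.

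Under $\V$ the initial states are independent coin flips, so we may take $\pi_\V$ to ignore them, and Step~1 is unchanged. In Step~2, apply the test to the first $t_0$ initial states. Step~3 then shows that $\pi$ pulls only arm $0$ in each of $\M_0^\pm$ with probability $1-o(1)$. The shifted $\M_\pm$ differs from $\M_0^\pm$ only in arms $1$ and $2$, so the same conclusion follows.
\end{proof}

\subsection{Proof of Corollary \ref{cor:erm}}

\begin{proof}
Let $\hat\T$ be the empirical distribution of the training parameters. Then $\hat\pi$ is Bayes-optimal for $\hat\T$, and $\U$ is a $\hat\delta$-shift of $\hat\T$ with $\hat\delta^2=\lambda W_2^2(\hat\T,\U)$. For any law on $[0,1]^d$ with $d\ge5$, Theorem~1 of \citet{fournier} gives $\E W_2^2(\hat\T,\T)\le C_dn^{-2/d}$. By the triangle inequality, $\E\hat\delta^2\le\delta_n^2$. Apply Theorem~\ref{thm:main}, and then Jensen's inequality to the concave nondecreasing function $\psi$.
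\end{proof}

\section{Proofs for Section \ref{sec:tradeoff}}

\subsection{Proof of Theorem \ref{thm:monitor}}

\thmmonitor*

\begin{proof}
Let $\pi$ be Bayes-optimal for $\T$, and put $u=\max\{201RLK/\alpha,\,16\sqrt{RLK}\}$. If $u>K$, take $\pi_\alpha=\pi$. The first bound then follows from Theorem~\ref{thm:main}, and the second is trivial.

Otherwise let $\pi_\alpha$ be given by Lemma~\ref{lem:monitor} with $t=K$ and $y=u$. For every $\M\in\cls$,
\begin{equation}\label{eq:mon}
\Reg_\M(\pi_\alpha)\le\E^\pi_\M\big[\min\{X_K,4u\}+B\one\{X_K\ge u\}\big]+200RLK/u .
\end{equation}
The right side is at most $6u$, which proves the second bound.

For any environment $\V$, \eqref{eq:mon} and Markov's inequality give
\[
\Reg_\V(\pi_\alpha)\le(1+B/u)\Reg_\V(\pi)+200RLK/u .
\]
Since $\Reg^*_\V\le B\le u$, it follows that
\[
K\gap_\V(\pi_\alpha)\le2K\gap_\V(\pi)+\frac{B^2+200RLK}u\le2K\gap_\V(\pi)+\alpha .
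\]
Taking $\V=\T$ shows that $\pi_\alpha$ is $\alpha$-optimal. Taking $\V=\U$ and applying Theorem~\ref{thm:main} proves the first bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\thmlower*

The upper bound follows by taking the better of a Bayes-optimal meta-policy and $\pi_\alpha$. Here we use $R=CN$, and $\psi(x)\le4L^2x$ for $x\ge1/K$.

For the lower bound, write $\cR=2\Reg$ for the regret measured with the sum of the two rewards. Let
\[
\gamma=\tfrac1{10}\sqrt{N/K},\qquad 0<\Delta\le\tfrac14 .
\]
For $i,j\in\{0,\dots,N\}$ and a law $\nu$ on the \emph{symbols} $\{0,\dots,Z\}$, define the task $\M_{i,j,\nu}$ as follows.
\begin{itemize}
\item In state $1$, every action pays $\mathrm{Ber}(\frac12)$, except that action $j$ pays $\mathrm{Ber}(\frac12+\gamma)$ if $j\ge1$.
\item In state $2$, every action $a\ge1$ pays $\mathrm{Ber}(\frac12-\Delta)$, except that action $i$ pays $\mathrm{Ber}(\frac12+\Delta)$ if $i\ge1$.
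\item In state $2$, action $0$ is the \emph{probe}. It draws $z\sim\nu$ and a uniform sign, and pays $\frac12\pm\frac z{2Z}$.
\end{itemize}
The probe has mean $\frac12$ and reveals $z$. Let $e_z$ be the point mass at the symbol $z$. Averages over $i$ and $j$ below are over $\{1,\dots,N\}$.

\begin{lemma}\label{lem:needle}
Fix $\nu$, and suppose that $\cR_{\M_{0,0,\nu}}(\pi)\le N/(100\Delta)$. Then the average of $\cR_{\M_{i,j,\nu}}(\pi)$ over $i$ and $j$ is at least $K\Delta/3$. The same holds for the average of $\cR_{\M_{i,0,\nu}}(\pi)$ over $i$.
\end{lemma}

\begin{proof}
Let $n_a$ and $n'_a$ count the uses of action $a$ in states $2$ and $1$ respectively. Let $\E_0$ refer to $\M_{0,0,\nu}$. The hypothesis says that $\Delta^2\sum_{a\ge1}\E_0n_a\le N/100$.

The KL divergence of the history law in $\M_{0,0,\nu}$ with respect to that in $\M_{i,j,\nu}$ is at most $22\Delta^2\E_0n_i+6\gamma^2\E_0n'_j$. The second term is absent if $j=0$. In either case the average divergence is at most $0.22+0.06$. By Pinsker's and Jensen's inequalities, the average of $\E_{\M_{i,j,\nu}}n_i$ is at most $K/N+K\sqrt{0.14}\le2K/3$. Every episode in which action $i$ is not used in state $2$ costs at least $\Delta$.
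\end{proof}

The next lemma shows that an agent can gain very little by deviating from the probe before it has revealed the task. Assign distinct nonzero symbols $z(i,j)$ to the pairs $i,j\ge1$.

\begin{lemma}\label{lem:wait}
Suppose that $q:=26\Delta/(\gamma K)\le1/2$, and let $\nu_{ij}=(1-q)e_0+qe_{z(i,j)}$. Let $\V$ be uniform on the tasks $\M_{i,j,\nu_{ij}}$ with $i,j\ge1$. Then $\cR_\V(\pi)\ge\Delta/q$ for every meta-policy $\pi$.
\end{lemma}

\begin{proof}
Fix $i$, and let $\PP$ be the law of the interaction when $j$ is uniform. Let $\PP_0$ be defined in the same way, but with all rewards in state $1$ drawn from $\mathrm{Ber}(\frac12)$.

For $1\le b\le N$, let $\Lambda_{b,t}$ be the likelihood ratio of $\mathrm{Ber}(\frac12+\gamma)$ to $\mathrm{Ber}(\frac12)$ for the rewards of action $b$ in state $1$ during the first $t$ episodes. Put $\bar\Lambda_t=\frac1N\sum_b\Lambda_{b,t}$. For a history $h_t$ with no nonzero symbol,
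\begin{equation}\label{eq:post}
\PP(h_t)=\bar\Lambda_t\,\PP_0(h_t),\qquad\PP(j=b\mid h_t)=\frac{\Lambda_{b,t}}{N\bar\Lambda_t}.
\end{equation}
Let $f(x)=x-1-\log x$ and $\Psi_t=\sum_bf(\Lambda_{b,t})\ge0$. Let $T$ be the first episode in which a nonzero symbol appears or after which $\Psi_t\ge N/50$. Set $T=K$ if there is no such episode.

For $t<T$, convexity gives $f(\bar\Lambda_t)<1/50$, so $\bar\Lambda_t\in[4/5,5/4]$. The inequality $f(x)\ge x/2-\log2$ gives $\Lambda_{b,t}\le N/25+2\log2$. Since $N\ge4$, \eqref{eq:post} yields
\begin{equation}\label{eq:half}
\PP(j=b\mid h_t)\le\tfrac12\qquad\text{for all }b\text{ and all }t<T .
\end{equation}
We also have $\bar\Lambda_T\le\frac54(1+2\gamma)\le2$. Moreover $\PP_0(T>t)\le2\PP(T>t)$ for all $t$, so $\E_0T\le2\E T$.

Under $\PP_0$, each $\Lambda_{b,t}$ is a martingale, and at most one of them changes in an episode. The conditional drift of $\Psi_t$ is therefore at most $D(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\frac12+\gamma))\le6\gamma^2$. Let $A$ be the event that $\Psi_T\ge N/50$ and no nonzero symbol has appeared by time $T$. By \eqref{eq:post}, Markov's inequality and optional stopping,
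\[
\PP(A)\le2\PP_0(A)\le\frac{100}N\cdot6\gamma^2\,\E_0T\le\frac{12\,\E T}K .
\]
Also $\PP(T=K)\le\E T/K$.

Let $n_0$ count the probes in the first $T$ episodes. A nonzero symbol appears by time $T$ with probability exactly $q\,\E n_0$. If none appears, then $A$ occurs or $T=K$. Hence $q\,\E n_0\ge1-13\,\E T/K$.

Each probe costs $\Delta$. By \eqref{eq:half}, the action in state $1$ has conditional expected cost at least $\gamma/2$ in each episode $t\le T$. The total cost is thus at least
\[
\frac\Delta q\Big(1-\frac{13\,\E T}K\Big)+\frac\gamma2\,\E T=\frac\Delta q .
\]
Averaging over $i$ completes the proof.
\end{proof}

\begin{lemma}[Large shifts]\label{lem:large}
Let $\Delta=\frac1{520}\min\{1,\delta^2\sqrt{NK},N/\alpha\}$. There are $\T$ and a $\delta$-shift $\U$ of $\T$ such that every $\pi$ that is $\alpha$-optimal for $\T$ has
\[
\gap_\U(\pi)\ge\Delta/12-\sqrt{R/K}.
\]
\end{lemma}

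\begin{proof}
Here $q=260\Delta/\sqrt{NK}\le\min\{1,\delta^2\}/2$. Let $\M_0=\M_{0,0,e_0}$, and let $\T$ be the equal mixture of $\M_0$ and the environment $\V$ of Lemma~\ref{lem:wait}. Obtain $\U$ by replacing every $\nu_{ij}$ with $e_0$. This changes no mean reward. The divergence for each task is at most $D(e_0\|\nu_{ij})=-\log(1-q)\le2q\le\delta^2$.

Consider the meta-policy that probes until a nonzero symbol appears, and then plays the two actions named by that symbol. Its cost is zero on $\M_0$ and at most $(\Delta+\gamma)/q$ on $\V$. If $\pi$ is $\alpha$-optimal, Lemma~\ref{lem:wait} therefore gives
\[
\frac12\cR_{\M_0}(\pi)+\frac\Delta{2q}\le\cR_\T(\pi)\le\frac{\Delta+\gamma}{2q}+2\alpha .
\]
It follows that
\[
\cR_{\M_0}(\pi)\le\frac\gamma q+4\alpha\le\frac N{2600\Delta}+\frac{4N}{520\Delta}\le\frac N{100\Delta}.
\]
Lemma~\ref{lem:needle} with $\nu=e_0$ gives $\cR_\U(\pi)\ge K\Delta/6$. Finally, $\Reg^*_\U\le\sqrt{RK}$.
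\end{proof}

\begin{lemma}[Small shifts]\label{lem:small}
Let $K\ge CN$ and $C\sqrt N/K\le\delta\le K^{-1/2}$. There is $\T$ such that every meta-policy $\pi$ has $\gap_\U(\pi)\ge c\,\delta\sqrt N$ for some $\delta$-shift $\U$ of $\T$.
\end{lemma}

\begin{proof}
Put
\[
m=10^4,\qquad q=\frac{1000}K,\qquad p=\frac{\delta^2}{2mq},\qquad\Delta=\sqrt{\frac N{pK}},\qquad\chi=pK\Delta=\frac N\Delta .
\]
The assumptions give $mq\le1/2$, $p\le10^{-7}$ and $\Delta\le1/4$. Also, $\chi$ is a constant multiple of $K\delta\sqrt N$. For $1\le z\le m$, let
\[
\nu_z=(1-q)e_0+qe_z,\qquad\text{and let}\qquad\nu_*=(1-mq)e_0+q\sum_{z=1}^me_z .
\]
With probability $1-p$, the environment $\T$ draws $\M_{0,0,\nu_z}$ with $z$ uniform. With probability $p$, it draws $\M_{i,0,\nu_*}$ with $i$ uniform. For $1\le w\le m$, obtain $\U_w$ by replacing $\nu_*$ with $\nu_w$. This is a $\delta$-shift, because
\[
p\,D(\nu_w\|\nu_*)\le-p\log(1-mq)\le2pmq=\delta^2 .
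\]

\emph{An agent that does not know $w$.} For any $\pi$,
\[
\frac1m\sum_w\cR_{\U_w}(\pi)=\frac1m\sum_w\Big[(1-p)\,\cR_{\M_{0,0,\nu_w}}(\pi)+\frac pN\sum_i\cR_{\M_{i,0,\nu_w}}(\pi)\Big].
\]
By Lemma~\ref{lem:needle}, each bracket is at least $\min\{(1-p)\chi/100,\chi/3\}\ge\chi/200$.

\emph{An agent that knows $w$.} Only state $2$ matters. Probe until the symbol $w$ appears, and then try actions $1,\dots,N$ in order. Keep an action until the sum of $(\text{reward}-\frac12)$ over its uses falls to $-1/\Delta$ or below. If all actions are dropped, use the probe for the remaining episodes.

By Wald's identity, an action of mean $\frac12-\Delta$ is used at most $(1/\Delta+1/2)/\Delta\le2/\Delta^2$ times in expectation. For an action of mean $\frac12+\Delta$ with partial sums $S_k$, Hoeffding's lemma shows that $e^{-8\Delta S_k}$ is a supermartingale. That action is therefore dropped with probability at most $e^{-8}$.

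On $\M_{0,0,\nu_z}$ this rule costs nothing if $z\ne w$, and at most $2N/\Delta$ if $z=w$. On $\M_{i,0,\nu_w}$ it costs at most $\Delta/q+4N/\Delta+e^{-8}K\Delta$. Its cost on $\U_w$ is thus at most
\[
\chi\Big(\frac2m+\frac1{1000}+4p+e^{-8}\Big)\le\frac\chi{500}.
\]
Hence some $w$ satisfies $2K\gap_{\U_w}(\pi)\ge\chi/200-\chi/500$, as required.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:lower}]
If $\delta\le K^{-1/2}$, then $\Gamma(\alpha,\delta)\le2\delta\sqrt N$, and Lemma~\ref{lem:small} suffices.

Suppose that $\delta>K^{-1/2}$. With $\Delta$ as in Lemma~\ref{lem:large}, we have
\[
\Gamma(\alpha,\delta)\le1040\Delta+\sqrt{N/K}.
\]
If $\Delta\ge24\sqrt{R/K}$, that lemma gives a gap of at least $\Delta/24\ge c\,\Gamma(\alpha,\delta)$. Otherwise $\Gamma(\alpha,\delta)\le C\sqrt{N/K}$. In that case apply Lemma~\ref{lem:small} with $K^{-1/2}$ in place of $\delta$, which is allowed once $K/N$ exceeds a large enough constant. A $K^{-1/2}$-shift is also a $\delta$-shift, so the gap is at least $c\sqrt{N/K}\ge c\,\Gamma(\alpha,\delta)$.
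\end{proof}

\end{document}
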